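# A Short Proof of Deterministic Sparse Fourier Recovery from Prime Residue Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Iwen's theorem on number theoretic RIP matrices and deterministic sparse Fourier approximation. Let $N>k\ge2$ and $L=\lfloor\log_kN\rfloor$. Let $f$ be a continuous periodic function whose Fourier coefficients outside the central band of $N$ frequencies are at most $c|n|^{-\gamma}$, with $\gamma>1$. Then $O(k^2L^2\ln(k\ln N))$ fixed point evaluations and $O(NkL)$ arithmetic operations give a $2k$-term approximation with $\ell^2$ error $O((\sigma+E)/\sqrt k)$. Here $\sigma$ is the $\ell^1$ error of a best $k$-term bandlimited approximation, and $E=c(N/4)^{1-\gamma}/(\gamma-1)$. The decoder is the known median decoder. Its analysis rests on one inequality for the coefficients capped at a threshold, and uses no compressed sensing recovery theorem. We also reprove the RIP and the explicit row bound, the latter with smaller constants and by elementary means.**

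***Index Terms*—Sparse Fourier transforms, Restricted isometry property, Deterministic algorithms, Prime numbers**

## I. Introduction

Explicit matrices with the Restricted Isometry Property (RIP) are useful for Fourier approximation when their measurements can be computed from few samples. Iwen [1] showed that matrices which sum a vector over residue classes modulo primes have both features. He proved their RIP and bounded their number of rows [1, Theorems 2 and 3]. He then deduced his main result, a deterministic sparse Fourier approximation theorem [1, Corollary 1].

In the notation and under the hypotheses of the abstract, that result gives a $2k$-term approximation with $\ell^2$ error
$$O\left(\sigma/\sqrt k+E+\eta\right)\tag{1}$$
from $O(k^2L^2\ln(k\ln N))$ samples. The runtime is $O(NkL)$ times a logarithmic iteration count that depends on $f$ and on the precision $\eta>0$. The proof passes from the RIP to the convergence theorem for CoSaMP [2]. It also needs perturbation estimates relating the Fourier series of $f$ to its discrete transform. The row bound uses Dusart's explicit prime estimates [3] and a numerical check.

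The simplest alternative we know is Iwen's later paper [4], which replaces CoSaMP by medians. There, collisions with small and with large coefficients are counted in separate lemmas and then combined [4, Lemmas 1 and 2, Theorem 4]. A further argument turns the entrywise estimate into an $\ell^2$ bound, and the row count is proved in an appendix. That paper assumes only summable coefficients and also gives sublinear-time algorithms. However, its error bound (restated in [5, Theorem 2]) contains $\sqrt k$ times the out-of-band $\ell^1$ mass. This yields $\sqrt k\,E$ where (1) requires $E$.

We keep the median decoder and shorten the analysis. For a suitable threshold $\tau$, give frequency $n$ the weight $w_n=\min\{|\hat f(n)|/\tau,1\}$. The total weight is less than $2k$. This one inequality shows that most primes estimate any given coefficient well, that no large coefficient is discarded, and that the discarded coefficients have small energy. Collisions are counted once, whatever the sizes of the coefficients, and no decreasing rearrangement is needed. The argument also improves (1): the term $\eta$ and the iteration count disappear, and $E$ becomes $E/\sqrt k$.

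The ingredients have earlier sources. The residue tables are due to Gasieniec and Muthukrishnan, and the double counting of collisions appears in Ganguly and Majumder [6]. Majority decoding of exactly sparse vectors is presented in [7]. That entrywise guarantees imply $\ell^2/\ell^1$ guarantees is folklore [8, Proposition 2.5]. Capped sums are a standard measure of approximate sparsity [9]. Our Lemma 1 isolates a spacing estimate from the proof of [1, Lemma 1]. Our RIP proof is the usual coherence calculation [10], and our prime count uses the Gelfond–Schnirelman integral as in Nair [11]. The contribution here is to run the whole recovery analysis on the capped weights and so reach the full statement of [1].

Section II fixes notation. Section III proves the RIP and the row bound. Section IV treats Fourier sampling and recovery. Section V counts samples and operations and states the final result.

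## II. Preliminaries

Throughout, $N>k\ge2$ are integers, $L=\lfloor\log_kN\rfloor\ge1$, and
$$B=\left(-\lceil N/2\rceil,\lfloor N/2\rfloor\right]\cap\mathbb Z$$
is the *band*. A matrix $\mathcal M$ with $N$ columns has RIP$(N,k,\epsilon)$ if
$$\left|\,\|\mathcal Mv\|_2^2-\|v\|_2^2\,\right|\le\epsilon\|v\|_2^2$$
for every $v\in\mathbb C^N$ with at most $k$ nonzero entries.

Let $f$ be continuous and $2\pi$-periodic, with coefficients
$$x_n=\hat f(n)=\frac1{2\pi}\int_0^{2\pi}f(u)e^{-inu}\,du.$$
Other normalizations only rescale the estimates below. As in [1], we assume that $f$ has *$(c,\gamma,N)$-decay*: $\gamma>1$ and $|x_n|\le c|n|^{-\gamma}$ for all $n\notin B$. Let $R_{\rm opt}$ be a best $k$-term approximation to $x$ supported in $B$, and put
$$\sigma=\|x-R_{\rm opt}\|_1,\qquad E=\int_{N/4}^\infty cu^{-\gamma}\,du=\frac{c\,(N/4)^{1-\gamma}}{\gamma-1}.$$
Norms of coefficient sequences are taken over all of $\mathbb Z$.

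The Fourier series of $f$ converges absolutely to $f$. Substituting it into a Discrete Fourier Transform (DFT) of length $m$ gives the aliasing identity
$$y_m(h):=\frac1m\sum_{j=0}^{m-1}f\left(\frac{2\pi j}{m}\right)e^{-2\pi ihj/m}=\sum_{n\equiv h\ (\mathrm{mod}\ m)}x_n.\tag{2}$$

Arithmetic operations, comparisons, roots of unity and evaluations of $f$ have unit cost. We quote two standard facts, both only for the runtime:

- A DFT of any length $m\ge2$ takes $O(m\log m)$ operations [12].
- The entry of any given rank in a list of $m$ real numbers can be found deterministically in $O(m)$ operations [13].

## III. The RIP Matrices

Let $\mathcal P$ consist of the first $K$ primes that are at least $k$. The matrix $\mathcal M$ of [1] has one row for each $p\in\mathcal P$ and each residue $h$ modulo $p$, and acts by
$$(\mathcal Mv)_{p,h}=\frac1{\sqrt K}\sum_{n\in B,\ n\equiv h\ (\mathrm{mod}\ p)}v_n.$$
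Indexing the columns by $[0,N)$ instead of $B$ only permutes the rows.

Let $\nu(d)$ be the number of primes in $\mathcal P$ that divide $d$. Then $\nu(0)=K$. For $d\ne0$ the product of these primes divides $d$, so $k^{\nu(d)}\le|d|$. Hence
$$\nu(n-n')\le L\qquad\text{for distinct }n,n'\in B.\tag{3}$$

**Theorem 1.** *If $\epsilon>0$ and $K\ge(k-1)L/\epsilon$, then $\mathcal M$ has RIP$(N,k,\epsilon)$.*

*Proof:* Expanding the squares gives $K\|\mathcal Mv\|_2^2=\sum_{n,n'}\nu(n-n')v_n\overline{v_{n'}}$. The diagonal contributes $K\|v\|_2^2$. If $v$ has at most $k$ nonzero entries, then by (3) and Cauchy–Schwarz the rest has magnitude at most
$$L\left(\|v\|_1^2-\|v\|_2^2\right)\le(k-1)L\|v\|_2^2.\qquad\square$$

**Theorem 2.** *Let $\epsilon^{-1}\ge2$ be an integer and put $t=kL/\epsilon$. If $K\le t+1$, then every prime in $\mathcal P$ is at most $3t\log_2(3t/2)$, and $\mathcal M$ has at most $6t^2\ln(3t/2)$ rows.*

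*Proof:* We may take $K=t+1$. Since $t\ge2k\ge4$, we have $5\le K\le5t/4$. Let $p=2a+1$ be the largest prime in $\mathcal P$, and put $s=3t/2\ge6$. The number $\pi(p)$ of primes up to $p$ is at most $k-2+K\le s-1$.

Let $\Lambda=\operatorname{lcm}(1,\dots,p)$. Termwise integration shows that $\Lambda\int_0^1u^a(1-u)^a\,du$ is a positive integer, and the integrand is at most $4^{-a}$. Also, each prime power dividing $\Lambda$ is at most $p$. Therefore
$$2^{p-1}=4^a\le\Lambda\le p^{\pi(p)}\le p^{s-1},$$
and so $p\le s\log_2p$. This forces $p\le s^2$, because either $p<16$ or $\log_2p\le\sqrt p$. Substituting back gives $p\le2s\log_2s$. The number of rows is thus at most
$$Kp\le\frac{15}{4\ln2}\,t^2\ln(3t/2)<6t^2\ln(3t/2).\qquad\square$$

By Theorem 1, the choice $K=t+1\ge5$ gives RIP$(N,k,\epsilon)$. Theorem 2 therefore covers the smallest $K\ge5$ with this property, for which [1, Theorem 3] gives the larger bound $7t^2\ln(3.05t)$.

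## IV. The Fourier Case

The decay hypothesis enters the error analysis through one estimate.

**Lemma 1.** *If $f$ has $(c,\gamma,N)$-decay, then for all integers $m\ge1$ and $h$,*
$$\sum_{n\notin B,\ n\equiv h\ (\mathrm{mod}\ m)}|x_n|\le\frac{8E}{\min\{m,N\}}.$$

*Proof:* Put $d=\min\{m,N\}/4$. Each term is at most the average of $cu^{-\gamma}$ over $[\,|n|-d,|n|\,]$. These intervals lie in $[N/4,\infty)$, since $|n|\ge N/2$. They are disjoint for the $n$ of a given sign, so the sum is at most $2E/d$. $\square$

Recovery needs nothing more. For completeness we also derive the fast multiplication estimate [1, Lemma 1]. Let $\hat A=(y_N(\omega))_{\omega\in B}$ be the DFT of $N$ equally spaced samples of $f$, and let $Y_{p,h}=y_p(h)/\sqrt K$. Computing $Y$ takes one short DFT per prime, and at most one sample per row of $\mathcal M$.

**Lemma 2.** *If $f$ has $(c,\gamma,N)$-decay and every prime in $\mathcal P$ is at most $N$, then $\|\mathcal M\hat A-Y\|_2\le24E/\sqrt k$.*

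*Proof:* By (2) and Lemma 1, $|\hat A(\omega)-x_\omega|\le8E/N$ on $B$. A residue class modulo $p$ has at most $2N/p$ members in $B$, and its members outside $B$ contribute at most $8E/p$ to $y_p(h)$. Hence $|(\mathcal M\hat A-Y)_{p,h}|\le24E/(p\sqrt K)$. Square, sum over the rows, and use $p\ge k$. $\square$

### A. Recovery

The following is essentially the median decoder of [4]. Its first step switches to a single DFT when $N$ is small, which keeps the runtime bound valid for every $k<N$.

**Algorithm 1** (MEDIAN RECOVERY)

1. Set $K=4kL+1$. If $N>K^2$, take the primes in $\mathcal P$ as the moduli. Otherwise take $N$ as the only modulus.
2. Compute the DFT $y_m$ for each modulus $m$.
3. For each $\omega\in B$, let $z_\omega$ be the median of the values $y_m(\omega)$, taken separately in the real and imaginary parts.
4. Let $S\subseteq B$ index the $\min\{2k,N\}$ largest values $|z_\omega|$, breaking ties arbitrarily. Output the sequence $R$ that equals $z$ on $S$ and vanishes elsewhere.

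**Theorem 3.** *If $f$ has $(c,\gamma,N)$-decay, the output of Algorithm 1 satisfies*
$$\|x-R\|_2\le\frac{14(\sigma+8E)}{\sqrt k}.$$

*Proof:* Fix any $\tau>(\sigma+8E)/k$ and set $w_n=\min\{|x_n|/\tau,1\}$ for $n\in\mathbb Z$. Bounding $w_n$ by $1$ on the support of $R_{\rm opt}$, and by $|x_n|/\tau$ elsewhere, gives
$$\sum_nw_n\le k+\sigma/\tau<2k.\tag{4}$$
Every modulus is at least $k$. So by Lemma 1, the out-of-band coefficients in any one residue class have total magnitude less than $\tau$.

*The medians are accurate.* Fix $\omega\in B$. For a modulus $m$, let $W_m$ be the total weight of the $n\in B\setminus\{\omega\}$ with $n\equiv\omega\pmod m$. If $W_m<1$, none of these weights is capped. The corresponding coefficients then have total magnitude $\tau W_m<\tau$, and (2) gives $|y_m(\omega)-x_\omega|<2\tau$.

More than half of the moduli have $W_m<1$. Indeed $W_N=0$, while for the primes (3) and (4) give
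$$\sum_{p\in\mathcal P}W_p=\sum_{n\in B\setminus\{\omega\}}\nu(n-\omega)\,w_n<2kL<K/2.$$
Both medians are therefore within $2\tau$ of their targets, and $|z_\omega-x_\omega|\le2\sqrt2\,\tau<3\tau$.

*The discarded coefficients are small.* If $n\notin B$, then $|x_n|<\tau$. If $n\in B\setminus S$, then $|S|=2k$, so by (4) some $\omega\in S$ has $w_\omega<1$, that is, $|x_\omega|<\tau$. Thus
$$|x_n|\le|z_n|+3\tau\le|z_\omega|+3\tau\le|x_\omega|+6\tau<7\tau.$$
In both cases $|x_n|\le\min\{|x_n|,7\tau\}\le7\tau w_n$.

*The total error.* Since $w_n^2\le w_n$, a last use of (4) gives
$$\|x-R\|_2^2\le(3\tau)^2|S|+(7\tau)^2\sum_nw_n\le196\,k\tau^2.$$
The output does not depend on $\tau$, so we may let $\tau$ decrease to $(\sigma+8E)/k$. $\square$

## V. Conclusion

Counting the cost of Algorithm 1 gives the main result.

**Corollary 1.** *Let $N>k\ge2$ and $L=\lfloor\log_kN\rfloor$, and let $f$ be a continuous $2\pi$-periodic function with $(c,\gamma,N)$-decay. Algorithm 1 deterministically returns a sequence $R$, supported on at most $2k$ frequencies in $B$, such that*
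$$\|\hat f-R\|_2\le\frac{14}{\sqrt k}\left(\|\hat f-R_{\rm opt}\|_1+\frac{8c\,(N/4)^{1-\gamma}}{\gamma-1}\right).$$
*It evaluates $f$ at no more than*
$$96k^2L^2\ln(6kL)=O\left(k^2L^2\ln(k\ln N)\right)$$
*points, which depend only on $N$ and $k$. It uses $O(NkL)$ operations.*

*Proof:* The error bound is Theorem 3.

If $N>K^2$, apply Theorem 2 with $\epsilon=1/4$ and $t=4kL=K-1$. It gives the sample count and shows that the primes are $O(K\log K)$. Sieving for them and computing the $K$ transforms costs $O(K^2\log^2K)$, which is $O(NK)$.

If $N\le K^2$, only $N\le(4kL+1)^2$ samples are read, which is within the stated count. The single transform costs $O(N\log K)$.

In both cases the medians cost $O(NK)$, and finding $S$ costs $O(N)$. $\square$

This implies [1, Corollary 1] for every $\eta>0$. Theorems 1 and 2 and Lemma 2 give [1, Theorems 2 and 3, Lemma 1].

We have not reproved two side results of [1], neither of which its Corollary 1 needs. One is the sharper asymptotic count of the rows. The other is the interpolation estimate [1, Lemma 2] for signals known only on the $N$-point grid, which cannot hold as stated.

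To see this, take $k=3$, let $N$ be a large power of two, and let the signal be $(-1)^j$. Its Lagrange interpolants are real, so each short DFT has equal magnitudes at $N/2$ and $-N/2$. These are distinct residues, and the true measurements are nonzero at only one of them. The error is therefore bounded below by a constant at every interpolation degree, whereas the stated bound decays exponentially in the degree. For grid data, see instead the filtering method of [5].
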